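\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ARL}{\mathrm{ARL}}
\newcommand{\WADD}{\mathrm{WADD}}
\allowdisplaybreaks

\begin{document}
\title{The Minimax Delay of Data-Driven Quickest Change Detection in Hidden Markov Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study quickest change detection in hidden Markov models (HMMs) when both models are unknown and a pre-change reference sequence is available. The hidden chains are uniformly ergodic with rate $\lambda$, and their state space is arbitrary. We measure a change by the number $n$ of samples that an observer who knows both models needs to tell them apart. For an alphabet of $A\ge3$ symbols and a large average run length (ARL) $\psi$, we show that the minimax worst-case average detection delay (WADD) is
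\[
\Theta(n\log\psi)+n^{1+b+o(1)},\qquad b=\frac{\log A}{\log(1/\lambda)}.
\]
The second term is the price of not knowing the models. If the hidden transition densities are bounded, it falls to $n\exp(\Theta(\sqrt{\log n}))$. The upper bounds are attained by a CuSum-type test that is not told $n$, and the lower bounds hold for all stopping times. On general observation spaces, the test detects every change in the law of the observations with delay of order $\log\psi$.
\end{abstract}

\section{Introduction}
Quickest change detection (QCD) concerns a data stream whose law switches at an unknown time. An alarm should come soon after the switch and rarely before it. For independent samples with known laws, the CuSum test \cite{page} is optimal under Lorden's worst-case criterion \cite{lorden,moustakides}. For dependent samples with known laws, asymptotic optimality is studied in \cite{lai}, and HMMs are treated in \cite{fuh}.

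In fault detection the laws are seldom known and the state is seldom observed. Zhang, Sun, Herrera and Zou \cite{zhang} address this setting with a CuSum test based on the maximum mean discrepancy (MMD) between blocks of observations and blocks of a reference sequence. For uniformly ergodic (hidden) Markov models they prove that the WADD is $O(\log\ARL)$. Their theorem assumes that the change alters the law of a fixed number of consecutive observations, and the test is tuned to the size of that alteration. It does not say how much longer a data-driven test must wait than a test that knows the models. This paper answers that question with matching upper and lower bounds.

\subsection{Related Works}
An MMD-CuSum test for unknown Markov kernels is given in \cite{ctg}, and it is extended to mixing processes in \cite{cgss}. Kernel monitoring of weakly dependent time series is also studied in \cite{bht}. For independent data, \cite{kalinke} obtains a delay that is optimal in the MMD up to logarithmic terms. All of these works measure a change through a marginal distribution of fixed dimension. In an HMM, the evidence of a change can lie in observations that are far apart, even when the hidden chain mixes quickly.

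Change detection with both laws unknown is treated by e-detectors in \cite{saha}, which includes a two-state Markov example. Asymptotically optimal sequential tests for observed Markov chains are given in \cite{sethi}. Guarantees for learning or predicting HMMs, such as \cite{hkz,sharan,hjw}, depend on the number of hidden states or on the mutual information between past and future. We bound neither quantity.

Our proofs adapt several known ideas. The test sets are those of Yatracos \cite{yatracos}. The upper bound uses a quantitative form of the quasi-compactness of uniformly ergodic kernels \cite{yk,dp}, followed by an operator renewal equation in the spirit of \cite{sarig}. The lower bound combines three ingredients: a hidden chain that mixes while its filter does not forget \cite{kaijser}, the encoding of parities in HMMs \cite{mr}, and the independence of sparse random two-variable parity equations \cite{cd}.

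\subsection{Major Contributions}
Let $n$ be the number of samples needed to distinguish the two models when both are known, and let $\kappa$ be the mixing time.

First, we give a test with ARL at least $\psi$ whose delay is asymptotically at most $32(n+\kappa)\log\psi$ for every change in the law of the observations (Corollary~\ref{cor:general}). It needs neither the detectability assumption of \cite{zhang} nor a lower bound on the size of the change. Where \cite{zhang} applies with block length $m$, the coefficient of $\log\psi$ improves from order at least $m^{3/2}$ to $O(m)$.

Our main result determines the additional, non-asymptotic cost of not knowing the models, for a finite alphabet and an arbitrary hidden state space (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The cost is $n^{1+b+o(1)}$ with $b=\log A/\log(1/\lambda)$. If the transition densities are bounded, it is $n\exp(\Theta(\sqrt{\log n}))$, for any fixed mixing rate. We know of no published determination of either rate.

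These results are statistical. Our test searches a finite net of models and, unlike the test of \cite{zhang}, is not computationally efficient. The lower bound is proved for $A\ge3$ and for an ergodicity prefactor $R\ge1/\lambda$.

\section{Problem Formulation}
\textit{Markov Models}: Let $\{X_t\}_{t\ge0}$ be a Markov chain on a standard Borel space $\cX$. For an unknown change-point $\tau\ge1$, the state $X_t$ is drawn from $P(X_{t-1},\cdot)$ if $t<\tau$ and from $Q(X_{t-1},\cdot)$ if $t\ge\tau$.

\textit{Hidden Markov Models}: We observe only $X_t'$, which takes values in a standard Borel space $\cA$. It is drawn from $P'(X_t,\cdot)$ if $t<\tau$ and from $Q'(X_t,\cdot)$ if $t\ge\tau$. A Markov model is the case $X_t'=X_t$. We also observe a reference sequence $\{Y_t'\}$, emitted by an independent HMM $\{Y_t,Y_t'\}$ that follows $(P,P')$ at all times. The initial states are arbitrary.

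Write $\Pb_\tau$ and $\E_\tau$ for probability and expectation, with $\tau=\infty$ meaning no change. Let $\cF_t$ be generated by the states and observations of both streams, and by any randomization, up to time $t$. For a stopping time $T$ based on the observations,
\begin{align*}
\ARL(T)&=\E_\infty[T],\\
\WADD(T)&=\sup_{\tau\ge1}\operatorname{ess\,sup}\E_\tau[(T-\tau)^+\mid\cF_{\tau-1}].
\end{align*}

Fix $R\ge1$ and $\lambda\in(0,1)$. Let $\cH$ be the class of all models $(P,P')$, on any hidden space, that satisfy the ergodicity assumption of \cite{zhang}:
\begin{equation}\label{eq:erg}
\sup_x\|P^t(x,\cdot)-\pi_P\|_{\TV}\le R\lambda^t,\qquad t\ge1 .
\end{equation}
Here $\pi_P$ is the invariant law, and $\|\cdot\|_{\TV}$ is the supremum over events. Let $\cH_\Lambda\subset\cH$ consist of the models for which there is a probability measure $\nu$ with $P(x,\cdot)\le\Lambda\nu$ for all $x$. These are the models with transition density at most $\Lambda$. We assume that $(P,P')$ and $(Q,Q')$ belong to $\cH$, and we set
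\[
\kappa=\min\{t\ge1:R\lambda^t\le1/32\}.
\]

\subsection{The Size of a Change}
Let $p_n$ and $q_n$ be the laws of $n$ consecutive stationary observations under the pre- and post-change models. Define
\[
n^*=\min\{n:\|p_n-q_n\|_{\TV}\ge1/2\}.
\]
This is the smallest sample size at which a test that knows both models has total error at most $1/2$. The distance is nondecreasing in $n$. By the ergodic theorem, $n^*$ is finite whenever the two stationary observation processes have different laws.

For a class $\cC\subseteq\cH$, the minimax delay is
\[
W(\cC,n,\psi)=\inf_T\ \sup\ \WADD(T).
\]
The infimum is over stopping times with $\ARL(T)\ge\psi$ for every pre-change model in $\cC$. The supremum is over pairs of models in $\cC$ with $n^*\le n$. Throughout, $\psi\ge1$ and logarithms are natural.

\section{General Observation Spaces}\label{sec:general}
Our test is specified by a countable list of triples $(n_i,B_i,\omega_i)$. Here $B_i\subseteq\cA^{n_i}$ is measurable, $\omega_i>0$, and $\sum_i\omega_i\le1$.

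For each $i$, divide time into non-overlapping periods of length $\kappa+n_i$. Let $\mathbf X_j^i$ and $\mathbf Y_j^i$ be the last $n_i$ monitored and reference observations in period $j$. Put
\[
S_j^i=\mathbf 1\{\mathbf X_j^i\in B_i\}-\mathbf 1\{\mathbf Y_j^i\in B_i\}-\tfrac3{16},
\]
and let $c_i=4\log(2\psi/\omega_i)$. The stopping time is
\begin{equation}\label{eq:T}
T=\inf_{i,j}\Big\{j(\kappa+n_i):\max_{1\le l\le j}\sum_{k=l}^jS_k^i\ge c_i\Big\}.
\end{equation}
Each inner maximum obeys the usual CuSum recursion.

The first $\kappa$ steps of a period are discarded so that the chains can mix. Suppose that a stream follows one model throughout a period. By \eqref{eq:erg}, its block then has a conditional law, given the past at the start of the period, within $1/32$ of the stationary law in total variation. We use this fact in both proofs below, beginning with the delay.

\begin{theorem}\label{thm:wadd}
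If $q_{n_i}(B_i)-p_{n_i}(B_i)\ge3/8$ for some $i$, then
\[
\WADD(T)\le(n_i+\kappa)\big(32\log(2\psi/\omega_i)+9\big).
\]
\end{theorem}
\begin{proof}
Consider the periods of triple $i$ that begin at or after $\tau$. The first of them begins before $\tau+n_i+\kappa$. In each of them $S_j^i\le1$, and the conditional mean of $S_j^i$ is at least $\frac38-\frac2{32}-\frac3{16}=\frac18$.

Let $J$ be the number of these periods needed for the sum of the $S_j^i$ to reach $c_i$. Optional stopping at $J\wedge k$, followed by $k\to\infty$, gives $\E_\tau[J\mid\cF_{\tau-1}]\le8(c_i+1)$. The claim follows from $T-\tau\le(n_i+\kappa)(J+1)$.
\end{proof}

The false alarm guarantee holds for any list.

\begin{theorem}\label{thm:arl}
For every pre-change model in $\cH$, the stopping time \eqref{eq:T} satisfies $\ARL(T)\ge\psi$.
\end{theorem}
\begin{proof}
Under $\Pb_\infty$, the conditional mean of $S_j^i$ is at most $\frac2{32}-\frac3{16}=-\frac18$, and $S_j^i$ ranges over an interval of length $2$. By Hoeffding's lemma, the conditional mean of $\exp(S_j^i/4)$ is at most $\exp(-\frac1{32}+\frac1{32})=1$.

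Hence, for fixed $i$ and $l$, the process $\exp(\frac14\sum_{k=l}^jS_k^i)$ is a supermartingale in $j$. By Ville's inequality, it reaches $e^{c_i/4}$ with probability at most $\omega_i/(2\psi)$. Summing over $i$ and $l\le t$ gives $\Pb_\infty(T\le t)\le t/(2\psi)$. Therefore
\[
\E_\infty[T]\ge\sum_{t\ge0}\Big(1-\frac t{2\psi}\Big)^+\ge\psi .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:general}
There is a list, depending only on $\cA$, such that $\ARL(T)\ge\psi$ on $\cH$ and every pair in $\cH$ with $n^*<\infty$ satisfies
\[
\WADD(T)\le32(n^*+\kappa)\log\psi+C.
\]
The constant $C$ depends on the pair but not on $\psi$.
\end{corollary}
\begin{proof}
For each $n$, list the sets of a countable algebra that generates the Borel sets of $\cA^n$, and give them positive weights with total at most $1$. These sets approximate every Borel set in $(p_n+q_n)$-measure. For $n=n^*$, one of them therefore satisfies the hypothesis of Theorem~\ref{thm:wadd}.
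\end{proof}

We compare this with \cite[Theorems 3 and 4]{zhang}. Those results need a block length $m$ with $a_P+a_Q<D$. Here $D$ is the MMD between the two laws of a pair of consecutive observations, and $a_P,a_Q\propto(m-1)^{-1/2}$ bound the expected estimation errors in MMD. With $16m$ samples these errors shrink by a factor of $4$. By Markov's inequality, choosing the nearer law then has total error at most $1/2$, so $n^*\le16m$. The same condition gives $m>2R/(1-\lambda)$, so $\kappa=O(m)$. Our coefficient of $\log\psi$ is thus $O(m)$. In \cite{zhang}, the delay bound is at least of order $m$ times the threshold, and the ARL exponent is $O(m^{-1/2})$ times the threshold. The coefficient there is at least of order $m^{3/2}$.

\section{Finite Observation Alphabets}
The constant $C$ in Corollary~\ref{cor:general} is the cost of finding the right set $B_i$. No uniform bound on it is available without a restriction on the observations. We now let $|\cA|=A<\infty$, keep the hidden space arbitrary, and determine this cost. Put
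\[
b=\frac{\log A}{\log(1/\lambda)} .
\]

For a class $\cC$, let $\mathcal N_n$ be a smallest set of laws on $\cA^n$ such that the law $p_n$ of every model in $\cC$ is within $1/32$ of a member, in total variation. Write $H(\cC,n)=\log|\mathcal N_n|$. For every $j\ge0$ and all $p,q\in\mathcal N_{2^j}$, we put on the list the triple
\begin{equation}\label{eq:list}
\Big(2^j,\ \{v:q(v)>p(v)\},\ 2^{-j-1}|\mathcal N_{2^j}|^{-2}\Big).
\end{equation}
The weights sum to $1$. The list depends only on $\cC$, and in particular not on $n^*$.

\begin{theorem}\label{thm:upper}
The test \eqref{eq:T} with the list \eqref{eq:list} has $\ARL(T)\ge\psi$ on $\cH$. For every pair in $\cC$ with $n^*\le n$,
\[
\WADD(T)\le32(2n+\kappa)\log\psi+G(n),
\]
where
\begin{enumerate}
\item $G(n)=Cn^{1+b+\eta}$ if $\cC=\cH$, for any $\eta>0$, with $C=C(A,R,\lambda,\eta)$;
\item $G(n)=Cn\exp(C\sqrt{\log n})$ if $\cC=\cH_\Lambda$, with $C=C(A,R,\lambda,\Lambda)$.
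\end{enumerate}
\end{theorem}
\begin{proof}
The ARL bound is Theorem~\ref{thm:arl}. Choose $j$ with $n\le2^j<2n$, and choose $p,q\in\mathcal N_{2^j}$ within $1/32$ of $p_{2^j}$ and $q_{2^j}$, respectively. The set $B=\{q>p\}$ satisfies
\[
q(B)-p(B)=\|p-q\|_{\TV}\ge\tfrac12-\tfrac1{16}.
\]
Hence $q_{2^j}(B)-p_{2^j}(B)\ge3/8$. The weight $\omega$ of this triple satisfies $\log(1/\omega)\le\log(4n)+2H(\cC,2^j)$. Theorem~\ref{thm:wadd} and the entropy bounds of Proposition~\ref{prop:entropy} (Appendix~\ref{app:entropy}) complete the proof.
\end{proof}

We next show that neither term can be improved. The exponent $b$ arises as follows. With probability about $1/n$, a hidden chain obeying \eqref{eq:erg} can retain a word of length $\log n/\log(1/\lambda)$. There are about $n^b$ such words, and an unknown bit can be attached to each. The chain can then carry that bit for an arbitrarily long time by adding the observed symbols to it modulo $2$. This makes the hidden state mix at once, while the bit remains recoverable from the observations. We use the carried bit to reveal only the sum of the bits of two different words. A constant fraction of all the words must then be seen before the data show anything unusual.

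\begin{theorem}\label{thm:lower}
Let $A\ge3$, $R\ge1/\lambda$, $\Lambda\ge4$ and $\eta>0$. There are $c>0$ and $n_0$, depending only on $A$, $\lambda$ and $\eta$, such that for $n\ge n_0$ and $\psi\ge256$,
\begin{align*}
W(\cH,n,\psi)&\ge c\min\big\{\sqrt\psi,\ n\log\psi+n^{1+b-\eta}\big\},\\
W(\cH_\Lambda,n,\psi)&\ge c\min\big\{\sqrt\psi,\ n\log\psi+ne^{c\sqrt{\log n}}\big\}.
\end{align*}
\end{theorem}
\begin{proof}
Let $\cC$ be either class, and let $T$ satisfy the ARL constraint on $\cC$. Let $W_T$ be its largest WADD over pairs with $n^*\le n$, which we may assume finite. Put $w=\lfloor2W_T\rfloor+1$. If $w>\sqrt\psi$ there is nothing to prove, so assume $w\le\sqrt\psi$.

Let $I_\tau=\{T\le\tau+w-1\}$. By Markov's inequality, every admissible pair satisfies
\begin{equation}\label{eq:power}
\Pb_\tau(I_\tau\mid\cF_{\tau-1})\ge1/2\quad\text{a.s.}
\end{equation}
The measures $\Pb_\tau$ and $\Pb_\infty$ agree on $\cF_{\tau-1}$. We also use the following observation. If $\Pb_\infty(I_\tau\mid\cF_{\tau-1})\ge\beta$ a.s.\ for every $\tau$, then $\Pb_\infty(T>kw)\le(1-\beta)^k$, and so
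\begin{equation}\label{eq:hazard}
\psi\le w/\beta .
\end{equation}

For the first term, take one hidden state and independent bits with mean $1/2$ before the change and $1/2+2/\sqrt n$ after it. Both models are in $\cC$, and Chebyshev's inequality gives $n^*\le n$. The Kullback--Leibler divergence of $w$ post-change observations from $w$ pre-change observations is at most $16w/n$. The data processing inequality and \eqref{eq:power} give
\[
\tfrac12\log\frac1{\Pb_\infty(I_\tau\mid\cF_{\tau-1})}\le\frac{16w}n+\log2 .
\]
So \eqref{eq:hazard} holds with $\beta=\frac14e^{-32w/n}$. Since $w\le\sqrt\psi$ and $\psi\ge256$, this yields $w\ge n\log\psi/128$.

For the second term, take the models and the number $N_0$ of Proposition~\ref{prop:hard} (Appendix~\ref{app:hard}). Suppose that $w\le nN_0$, and average \eqref{eq:power} over the post-change models. Given $\cF_{\tau-1}$, the future reference observations and randomization are independent of the monitored stream and have the same law under all of these models. Part (b) of the proposition then gives $\Pb_\infty(I_\tau\mid\cF_{\tau-1})\ge1/4$. By \eqref{eq:hazard}, $\psi\le4w\le4\sqrt\psi$, a contradiction. Hence $w>nN_0$.

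For large $n$ we have $w\ge2$, so $W_T\ge w/4$. Combining the two bounds on $w$ proves the theorem.
\end{proof}

Fix $A$, $R$, $\lambda$ and $\Lambda$ as in Theorem~\ref{thm:lower}. For $\psi\ge n^{2b+4}$, the term $\sqrt\psi$ affects only the constant. As $n\to\infty$, Theorems~\ref{thm:upper} and~\ref{thm:lower} then give, up to constant factors,
\begin{align*}
W(\cH,n,\psi)&\asymp n\log\psi+n^{1+b+o(1)},\\
W(\cH_\Lambda,n,\psi)&\asymp n\log\psi+n\exp\big(\Theta(\sqrt{\log n})\big).
\end{align*}
If both models are known, a list with a single triple achieves delay $O(n\log\psi)$. On $\cH$, a data-driven test can match this order when $\log\psi\ge n^{b+\eta}$, and no test can when $\log\psi\le n^{b-\eta}$.

\section{Conclusion}
We determined the minimax delay of data-driven change detection for uniformly ergodic HMMs with a finite alphabet and an unrestricted hidden space. Not knowing the models costs an additive $n^{1+b+o(1)}$ samples, or $n\exp(\Theta(\sqrt{\log n}))$ samples when the transition densities are bounded. Our lower bounds do not cover $A=2$ or $R<1/\lambda$, although the upper bounds do. The exact exponent in those cases, and the sharp rates for smooth continuous emissions, are not settled here.

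\appendix

\subsection{Proposition \ref{prop:entropy} and Proof}\label{app:entropy}
\begin{proposition}\label{prop:entropy}
For every $\eta>0$ and $n\ge1$,
\[
H(\cH,n)\le Cn^{b+\eta},\qquad H(\cH_\Lambda,n)\le C'e^{C'\sqrt{\log n}},
\]
where $C=C(A,R,\lambda,\eta)$ and $C'=C'(A,\Lambda)$.
\end{proposition}

Fix a model and write $\pi=\pi_P$. Let $\mathbb B$ be the space of bounded measurable functions on $\cX$, with the supremum norm. For $y\in\cA$, define
\[
K_yf(x)=\int P(x,dx')\,P'(x',\{y\})\,f(x').
\]
For a word $v=y_1\cdots y_m$, let $K_v=K_{y_1}\cdots K_{y_m}$. Then $p_m(v)=\pi K_v1$ and $\sum_{v\in\cA^m}K_v=P^m$.

For a family $F=(F_v)_{v\in\cA^m}$ of bounded operators on $\mathbb B$, put
\[
\|F\|=\sup\Big\{\Big\|\sum_vF_vf_v\Big\|_\infty:\|f_v\|_\infty\le1\text{ for all }v\Big\}.
\]
This norm is at most the sum of the operator norms of the $F_v$. The concatenated family $(F_vG_{v'})_{v,v'}$ has norm at most $\|F\|\|G\|$. For nonnegative kernels, $\|F\|=\sup_x\sum_vF_v(x,\cX)$. In particular, $(K_v)_{v\in\cA^m}$ has norm $1$.

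We say that the model has an \emph{$(m,r,\varepsilon)$-splitting} if
\[
K_v=F_v+E_v\quad(v\in\cA^m),\qquad\|E\|\le\varepsilon\le1/2,
\]
and the ranges of all the $F_v$ lie in one subspace of dimension at most $r$. We first construct splittings and then use them to build nets.

\begin{lemma}\label{lem:rank}
Let $U$ and $V$ be nonnegative kernels with $U(x,\cdot)\le\Lambda\nu$ and $V(x,\cdot)\le\Lambda\nu$ for all $x$, where $\nu$ is a probability measure. For every $k\ge1$, the operator $UV$ on $\mathbb B$ is within $\Lambda^2/\sqrt k$ of an operator of rank at most $k$.
\end{lemma}
\begin{proof}
On $L^2(\nu)$, the operator $V$ has Hilbert--Schmidt norm at most $\Lambda$. Truncating its singular value decomposition gives $V_k$ of rank at most $k$ with $\|V-V_k\|\le\Lambda/\sqrt k$. The inclusion $\mathbb B\to L^2(\nu)$ has norm at most $1$, and $U:L^2(\nu)\to\mathbb B$ has norm at most $\Lambda$. So $UV_k$ has the required properties.
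\end{proof}

\begin{lemma}\label{lem:split}
(i) For every $\rho\in(\lambda,1)$ there are $m$ and $r$, depending only on $A,R,\lambda,\rho$, such that every model in $\cH$ has an $(m,r,\rho^m)$-splitting.

(ii) For every $\varepsilon\in(0,1/2]$, every model in $\cH_\Lambda$ has a $(2,A^2\lceil A^4\Lambda^4\varepsilon^{-2}\rceil,\varepsilon)$-splitting.
\end{lemma}
\begin{proof}
For (ii), apply Lemma~\ref{lem:rank} with $k=\lceil A^4\Lambda^4\varepsilon^{-2}\rceil$ to each of the $A^2$ products $K_yK_{y'}$.

For (i), choose $g$ with $\theta:=R\lambda^g<\rho^g$. Let $h(x,\cdot)\in[0,1]$ be a jointly measurable density of $P^g(x,\cdot)\wedge\pi$ with respect to $P^g(x,\cdot)$. For $v\in\cA^g$, put
\[
D_v(x,dx')=h(x,x')K_v(x,dx'),\qquad G_v=K_v-D_v .
\]
These kernels are nonnegative. Moreover $D_v(x,\cdot)\le\pi$ and $\|D\|\le1$, and \eqref{eq:erg} gives $\|G\|\le\theta$.

Choose $M\ge2$ so large that $(M+1)\theta^{M-1}\le\rho^{gM}/2$ and $\rho^{gM}\le1/2$. Let $m=gM$. For words $v_1,\dots,v_M\in\cA^g$, expand
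\[
K_{v_1\cdots v_M}=(D_{v_1}+G_{v_1})\cdots(D_{v_M}+G_{v_M})
\]
into $2^M$ terms. The terms with at most one factor $D$ sum to a family of norm at most $\theta^M+M\theta^{M-1}\le\rho^m/2$.

Write each remaining term as $UV$, where $U$ ends with the first factor $D$. Then $V$ also contains a factor $D$. Every factor is dominated by $P^g$, and $\pi P^g=\pi$. Hence $U(x,\cdot)\le\pi$ and $V(x,\cdot)\le\pi$. By Lemma~\ref{lem:rank}, the term is within $k^{-1/2}$ of an operator of rank at most $k$.

There are at most $2^MA^m$ such terms over all words. Choose $k$ with $2^MA^mk^{-1/2}\le\rho^m/2$. For each word $v\in\cA^m$, let $F_v$ be the sum of its finite-rank approximations. This gives the splitting, with $r=2^MA^mk$.
\end{proof}

\begin{lemma}\label{lem:cover}
Suppose that every model in $\cC$ has an $(m,r,\varepsilon)$-splitting. Put
\[
d=r+1,\quad k=\Big\lceil\frac{\log(768nd^5)}{\log(1/\varepsilon)}\Big\rceil,\quad L=4d^2A^{mk}.
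\]
Then $H(\cC,n)\le L\log(257nd^3L)$.
\end{lemma}
The proof of Lemma~\ref{lem:cover} is in Appendix~\ref{app:cover}.

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
For $\cH$, choose $\rho\in(\lambda,1)$ with $b':=\log A/\log(1/\rho)<b+\eta$. Apply Lemmas~\ref{lem:split}(i) and~\ref{lem:cover}. The numbers $m$ and $d$ do not depend on $n$, and
\[
A^{mk}\le A^m(768nd^5)^{b'}.
\]
Hence $H(\cH,n)=O(n^{b'}\log(2n))$.

For $\cH_\Lambda$, apply Lemmas~\ref{lem:split}(ii) and~\ref{lem:cover} with $\varepsilon=\frac12e^{-\sqrt{\log n}}$. Both $\log d$ and $k$ are $O(1+\sqrt{\log n})$. So is $\log L$, and the bound follows.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}\label{app:cover}
We show that $p_n$ depends stably on a summable array of numbers, and then discretize that array.

Fix a model with its splitting, and note that $\|F\|\le2$. By Auerbach's lemma, the subspace containing the ranges of the $F_v$ has a basis of unit vectors $e_1,e_2,\dots$ whose coordinate functionals $e_i^*$ have norm $1$. Put $\varphi_{v,i}=e_i^*\circ F_v$. Pad with zeros so that $i$ runs up to $r$, and add $e_0=1$ and $\varphi_{v,0}=0$. Then
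\[
F_vf=\sum_{i=0}^r\varphi_{v,i}(f)\,e_i .
\]

Regard the elements of $\cA^m$ as letters. For a string $u=v_1\cdots v_j$ of such letters, let $K_u$ and $E_u$ be the corresponding products, which are the identity when $j=0$. Define row vectors and $d\times d$ matrices by
\begin{align*}
\alpha(u)_l&=\pi K_ue_l,&\Gamma(u)_{il}&=\varphi_{v_1,i}(K_{v_2\cdots v_j}e_l),\\
a(u)_l&=\pi E_ue_l,&\Phi(u)_{il}&=\varphi_{v_1,i}(E_{v_2\cdots v_j}e_l).
\end{align*}
On the empty string, let $\Gamma$ be the identity matrix and let $\Phi$ be zero. Note that $\alpha(u)_0=p_{mj}(u)$.

For such arrays, define the associative product
\[
(f*f')(u)=\sum_{u=u'u''}f(u')f'(u''),
\]
and write $I$ for its unit. Expanding $K_u$ according to its last factor $F$ gives
\[
K_u=E_u+\sum_{t=1}^jK_{v_1\cdots v_{t-1}}F_{v_t}E_{v_{t+1}\cdots v_j}.
\]
It follows that $\alpha=a+\alpha*\Phi$ and $\Gamma=I+\Gamma*\Phi$. Since $\Phi$ vanishes on the empty string, $I-\Phi$ has the two-sided inverse $\sum_{t\ge0}\Phi^{*t}$, and this inverse must equal $\Gamma$. For a second model, marked by tildes, we therefore have
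\begin{equation}\label{eq:resolvent}
\alpha-\tilde\alpha=\big[(a-\tilde a)+\alpha*(\Phi-\tilde\Phi)\big]*\tilde\Gamma .
\end{equation}
The two models need not have the same hidden space.

Let $|f|_j$ be the sum of the absolute values of all entries of $f(u)$, over all strings $u$ of $j$ letters. Then $|f*f'|_j\le\sum_i|f|_i|f'|_{j-i}$. Taking the functions $\pm e_l$, with signs depending on $u$, in the definition of the family norm gives
\begin{align*}
|\alpha|_j&\le d,&|\Gamma|_j&\le2d^2,\\
|a|_j&\le d\varepsilon^j,&|\Phi|_j&\le2d^2\varepsilon^{j-1}.
\end{align*}
The same argument shows that all entries of $a$ and $\Phi$ lie in $[-2,2]$.

Evaluate \eqref{eq:resolvent} on strings of $\lceil n/m\rceil\le n$ letters. For each length $j\ge1$ of the middle factor, there are at most $n$ choices for the other two lengths. Marginalization does not increase total variation, so
\begin{equation}\label{eq:stable}
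\|p_n-\tilde p_n\|_{\TV}\le nd^3\sum_{j\ge0}\big(|a-\tilde a|_j+|\Phi-\tilde\Phi|_j\big).
\end{equation}

The terms with $j>k$ contribute at most $nd^3\cdot12d^2\varepsilon^k\le1/64$. The terms with $j\le k$ involve at most $L$ entries. Partition $[-2,2]$ into at most $257nd^3L$ intervals of length at most $1/(64nd^3L)$. If each of these entries falls in the same interval for the two models, then \eqref{eq:stable} is at most $1/32$. One model from each nonempty cell gives the required net.\hfill$\square$

\subsection{Proposition \ref{prop:hard} and Proof}\label{app:hard}
\begin{proposition}\label{prop:hard}
Let $A\ge3$ and $R\ge1/\lambda$. Consider either of the following cases:
\begin{itemize}
\item[(i)] $\cC=\cH$ and $N_0=n^{b-\eta}$, with $\eta>0$ fixed;
\item[(ii)] $\cC=\cH_\Lambda$ with $\Lambda\ge4$, and $N_0=e^{c\sqrt{\log n}}$ for a suitable $c=c(A,\lambda)>0$.
\end{itemize}
For all large $n$, the class $\cC$ contains a pre-change model $P$ and finitely many post-change models $Q_s$, on a common finite hidden space, with the following properties.
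\begin{itemize}
\item[(a)] Each pair $(P,Q_s)$ has $n^*\le n$.
\item[(b)] For every initial hidden state and every $w\le nN_0$, the law of the next $w$ observations under $P$ is within $1/4$, in total variation, of the average over $s$ of their laws under $Q_s$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Words.} Name three of the symbols $0$, $1$ and $\star$, and let $\chi(y)=\mathbf 1\{y=1\}$. For integers $g\ge3$ and $h\ge1$, let $\ell=gh+1$. Let $\mathcal W$ be the set of words of length $\ell$ that have $\star$ in positions $1,g+1,\dots,gh+1$ and a bit in position $2$. The other positions are free. A word is a \emph{write word} if that bit is $0$ and a \emph{read word} if it is $1$. There are
\[
N=A^{(g-1)h-1}
\]
words of each type. The index $s$ ranges over all functions $s:\mathcal W\to\{0,1\}$.

\emph{Models.} A hidden state is a triple $(u,z,y)$. Here $u$ is a prefix, possibly empty, of a word in $\mathcal W$, and $z$ is a bit. The symbol $y$ is the last letter of $u$, or a bit if $u$ is empty. The state emits $y$. The next state depends only on $(u,z)$.

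If $|u|=j<\ell$, all the models behave in the same way.
\begin{itemize}
\item With probability $\lambda_j$, \emph{extend}: draw $y$ uniformly among the symbols for which $uy$ is a prefix of a word in $\mathcal W$, and move to $(uy,z\oplus\chi(y),y)$.
\item Otherwise, \emph{reset}: draw a fair bit $y$ and move to $(\varnothing,z\oplus y,y)$.
\end{itemize}
If $|u|=\ell$, make a \emph{terminal move} to $(\varnothing,z',y)$ as follows.
\begin{itemize}
\item Under $P$, the bits $y$ and $z'$ are independent and fair.
\item Under $Q_s$ with $u$ a write word, $y$ is a fair bit and $z'=s(u)\oplus y$.
\item Under $Q_s$ with $u$ a read word, $y=z\oplus s(u)$ and $z'$ is a fresh fair bit.
\end{itemize}
The prefix process $\{u_t\}$ has the same dynamics in all the models.

\emph{Parameters.} Write $\delta=\lambda_0$, $\sigma=\prod_{j=1}^{\ell-1}\lambda_j$ and $\mu=\delta\sigma$. We always choose $\delta$ so that $\mu=1000/n$.

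In case (i), fix $g\ge3$ with $b/g<\eta$, and let $\lambda_j=\lambda$ for $j\ge1$. Take the largest $h$ for which $\delta\le\ell^{-2}$. Then $gh\log(1/\lambda)=\log n-O(\log\log n)$, so $N=n^{b(1-1/g)-o(1)}$.

In case (ii), let $g=3$ and $\lambda_j=\lambda(2A)^{-j-1}$ for $j\ge1$. Take the largest $h$ for which $\delta\le\sigma\ell^{-2}$. Since $\log(1/\sigma)=\Theta(\ell^2)$, we have $\log N=\Theta(\sqrt{\log n})$.

In both cases $\ell\to\infty$. For large $n$, and small enough $c$ in case (ii), we have $\delta\le\lambda/(2A)$, $N\ge64$ and $N\ge64000N_0$.

\emph{Membership in $\cC$.} From any state, the pair $(u,z)$ moves to each of $(\varnothing,0)$ and $(\varnothing,1)$ with probability at least $(1-\lambda)/2$. Its kernel therefore contracts total variation by a factor $\lambda$. The full state at time $t$ is generated from this pair at time $t-1$. Hence the left side of \eqref{eq:erg} is at most $\lambda^{t-1}\le R\lambda^t$.

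In case (ii), we also bound the density. Each of the four states with $u=\varnothing$ is entered with probability at most $1/2$. For $j\ge1$ there are at most $2A^j$ states with $|u|=j$, and each is entered with probability at most $(2A)^{-j}$. Thus
\[
\sum_{x'}\max_xP(x,x')\le2+\sum_{j\ge1}2\cdot2^{-j}=4,
\]
and likewise for $Q_s$. Taking $\nu$ proportional to these maxima gives a density of at most $4$.

\emph{Proof of (a).} Run a model in stationarity. Call $t\in\{\ell,\dots,n-1\}$ a \emph{match} if the $\ell$ observations ending at $t$ form a word in $\mathcal W$. Every such $t$ with $|u_t|=\ell$ is a match. A match with $|u_t|\ne\ell$ is called \emph{false}. We first show that false matches are unlikely.

Let $\xi_t=\mathbf 1\{u_t\ne\varnothing\}$. Given the past, $\xi_{t+1}=1$ has probability $\delta$ if $\xi_t=0$, and at most $\lambda$ otherwise. Hence $\Pb(\xi_t=1)\le\delta/(1-\lambda)$. The symbol $\star$ is emitted only when $\xi_t=1$, and $\ell$ consecutive ones of $\xi$ end in a full word. So a false match has $\xi=1$ at its $h+1$ prescribed star positions and $\xi=0$ somewhere between them.

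In case (i), consider the $g$ steps from one prescribed position to the next. Given the past, they consist of ones with probability at most $\lambda^g$. They contain a zero and end in a one with probability at most $g\delta$. A false match at a given time therefore has probability at most
\begin{align*}
&\frac\delta{1-\lambda}\big[(\lambda^g+g\delta)^h-\lambda^{gh}\big]\\
&\qquad\le\frac\mu{1-\lambda}\big(e^{\ell\delta\lambda^{-g}}-1\big)=o(\mu).
\end{align*}
In case (ii), a false match requires $\xi=1$ at its first position and a later passage from $0$ to $1$. This has probability at most $\ell\delta^2/(1-\lambda)=o(\mu)$. Since $n\mu=1000$, under every model the probability of any false match is $o(1)$.

Now fix $s$. Consider consecutive matches $t<t'$ that show a write word $u$ and then a read word $v$. Call them a \emph{violation} if
\[
X'_{t'+1}\ne s(u)\oplus s(v)\oplus\chi(X'_{t+1})\oplus\dots\oplus\chi(X'_{t'}).
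\]
Under $Q_s$, a violation is impossible unless some match is false. Its probability is therefore $o(1)$.

Under $P$, the prefix becomes empty within $\ell$ steps. An attempt to build a word, from the empty prefix back to the empty prefix, takes at most $1/\delta+\ell\le2/\delta$ steps on average. It completes the word with probability $\sigma$. By Wald's identity, $40$ successive words and their terminal moves are completed in expected time at most $\ell+80/\mu\le n/10$. By Markov's inequality, they are completed by time $n$ with probability at least $0.9$.

Split these words into $20$ consecutive pairs. Independently and with probability $1/8$, each pair consists of a write word and then a read word whose terminal bit has the wrong parity. A violation thus occurs under $P$ with probability at least $0.9-(7/8)^{20}-o(1)$, which exceeds $0.8$ for large $n$. This proves (a).

\emph{Proof of (b).} Let $s$ be uniformly random. Let $\mathcal G$ record, over the $w$ steps, the prefix process and all observations except the \emph{read bits}, that is, the bits emitted by terminal moves from read words. The law of $\mathcal G$ does not depend on $z$ or $s$, and it is the same under $P$. Under $P$ and given $\mathcal G$, the read bits are independent and fair. It suffices to show that the same holds under the mixture of the $Q_s$, outside a $\mathcal G$-measurable event of probability at most $1/4$.

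Under $Q_s$ and given $\mathcal G$, the read bit of a word $v$ takes one of three forms.
\begin{itemize}
\item If the previous terminal move was from a read word, the bit contains that move's fresh $z'$ as a summand. This $z'$ affects no other observation.
\item If the previous terminal move was from a write word $u$, the bit is $s(u)\oplus s(v)$ plus a known bit.
\item If there is no previous terminal move within the $w$ steps, the bit is $s(v)$ plus a known bit. This happens at most once.
\end{itemize}
Form a bipartite multigraph on the write and read words, with one edge $uv$ for each bit of the second form. Suppose it has no cycle, where parallel edges count as a cycle. Then the linear forms $s(u)\oplus s(v)$ are independent over $\mathbb F_2$. Any sum of them has even weight, so they remain independent after one form $s(v)$ is added. All the read bits are then independent and fair.

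It remains to bound the probability of a cycle. The expected number of terminal moves is at most $1+\mu w\le1+N/64$. Their number therefore exceeds $N/4$ with probability at most $1/8$.

Condition on the times and types of the terminal moves, and suppose there are at most $N/4$ of them. Their words are independent. Each is uniform within its type, except possibly the first, which may extend the initial prefix. A cycle of length $2k$ gives an ordered sequence of $2k$ distinct edges in which cyclically consecutive edges share, alternately, their write word and their read word. For a fixed sequence, these $2k$ equalities involve disjoint pairs of terminal moves. Each pair contains a uniform word, so all the equalities hold with probability $N^{-2k}$. The probability of a cycle is thus at most
\[
\sum_{k\ge1}(N/4)^{2k}N^{-2k}=\frac1{15}.
\]
Since $\frac18+\frac1{15}<\frac14$, this proves (b).
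\end{proof}

\end{document}
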